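\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rel}{\mathscr{R}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Acceptance Rate versus Abstraction Size]{Acceptance Rate versus Abstraction Size in Safe-visor Architectures for Linear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Safe-visor architecture accepts an input of an unverified controller only if the plant can remain in an $(\epsilon,\delta)$-approximate probabilistic relation with a finite abstraction. Model-order reduction has been proposed to keep this abstraction small. We determine how small it can be when a fraction $\alpha$ of the inputs must be accepted. We consider stabilizable and detectable linear plants with bounded inputs that are controllable from input and noise together and have no invariant zeros on the unit circle. The controllers to be accepted stay near a stabilizing linear feedback and meet the constraints with a fixed margin. For failure probability $\eta$, small $\epsilon$, horizon $H\ge\epsilon^{-2}$, and $\delta\le\eta/H$, the least number of abstract states is of order
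\[
(1/\bar\sigma)^{\sum_i\lceil\alpha\kappa_i\rceil}\,(\bar\sigma/\epsilon)^{\ell+\sum_i\lceil\alpha\lambda_i\rceil}.
\]
Here $\bar\sigma$ is the larger of $\epsilon$ and the noise intensity $\sigma$, and $\kappa_i,\lambda_i,\ell$ are structural indices of the plant. The formula holds up to constant factors for bounded noise, and up to powers of $\log(1/\delta)$ for Gaussian noise with $\sigma\sqrt{\log(1/\delta)}$ small. The lower bound allows arbitrary relations, interfaces, and couplings. In particular, for a single-input plant with fixed bounded noise, the best acceptance rate is affine in the integer exponent $r$ of a budget of $O(\epsilon^{-r})$ states, between the first feasible exponent and full acceptance. Two case studies illustrate the results.
\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.}
Zhong, Lavaei, Cao, Zamani, and Caccamo~\cite{Safevisor} sandbox an unverified controller by running a finite abstraction alongside a stochastic plant. Their supervisor makes two checks on each proposed input. Step~1 asks whether the plant and the abstraction can remain in an $(\epsilon,\delta)$-approximate probabilistic relation if the input is applied. Step~2 compares a risk estimate with a threshold. When a check fails, a safety advisor supplies the input. The usefulness of the architecture is measured by its \emph{acceptance rate}, the fraction of proposals that reach the plant.

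One of the contributions of~\cite{Safevisor} is that the abstraction may come from a reduced-order model. In the two-car example of that paper, this lowers the number of states from $10^6$ to $101$. How far the order can be reduced is left to the reduction method and the plant~\cite[Remark~3.3]{Safevisor}.

There is, however, an obstruction that is specific to sandboxing. An advisor chooses its own inputs, so it can confine the plant to a thin set that a small abstraction describes well. A supervisor has to follow inputs chosen by someone else, and each accepted input must be remembered by the abstraction for a number of steps. A small abstraction should therefore force rejections, even of a controller that is safe. We compute this trade-off.

{\bf Related Works.}
The Safe-visor architecture originates in~\cite{Sandboxing} and was extended to stochastic games in~\cite{Games}. Acceptance rates are reported in~\cite{Safevisor,Sandboxing} from simulations. Heck et al.~\cite{Heck} show that probabilistic shields cannot in general be both safe and maximally permissive. Their obstruction concerns the division of risk among the branches of a given finite model. The one studied here is present even when the controller takes no risk.

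Approximate probabilistic relations were developed in~\cite{HSA,HS}. Ways to make abstractions cheaper include optimizing the noise coupling~\cite{Huijgevoort} and using input sequences as states~\cite{ZTA}. Reduction of linear systems by exact bisimulation is treated with geometric control theory in~\cite{Schaft,Pola}. The closest lower bounds that we know are those of Delimpaltadakis and Gleizer~\cite{DG}, who use rate-distortion theory to relate the size of an abstraction to its accuracy. They consider autonomous deterministic systems, where neither feedback nor the rejection of inputs is available to shrink the abstraction. We know of no earlier bound that relates abstraction size to acceptance rate.

Several of our tools are classical. The shift-register coordinates are those of Luenberger~\cite{Luenberger}, and the index $\ell$ is related to the dynamic cover problem~\cite{WM}. The interface has the form used in~\cite{GP}. Keeping an unstable mode bounded with coarsely quantized feedback is an idea from quantized control~\cite{Delchamps}. Our acceptance schedule is a regular sequence in the sense of Hajek~\cite{Hajek}, and its optimality rests on a discrete form of Riesz's rising sun argument.

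{\bf Contributions.}
For linear plants satisfying Assumption~\ref{as:plant}, we obtain the following results.
\begin{enumerate}[(i)]
\item We bound the probability of reaching acceptance rate $\alpha$ in terms of the number of abstract states, for small $\epsilon$, $H\ge\epsilon^{-2}$, and $\delta\le\epsilon^2$ (Theorem~\ref{thm:lower}). The bound covers every abstraction and every supervisor, on the runs in which the relation is maintained. The controller used is a linear feedback with exploration noise.
\item Under a margin condition (Assumption~\ref{as:margin}), we construct abstractions of matching size, for which the Step~1 test of~\cite{Safevisor} is a safe supervisor with rate $\alpha$ (Theorem~\ref{thm:upper}). The match is up to constants for bounded noise and up to logarithms for sufficiently weak Gaussian noise. It holds for every $\alpha\in[0,1]$, uniformly in the noise intensity (Theorem~\ref{thm:main}).
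\item We deduce the price of order reduction as $\epsilon\to0$ (Corollary~\ref{cor:order}). For single-input plants with bounded noise, each unit removed from the size exponent, below the one needed for full acceptance, costs the same share of the acceptance rate.
\end{enumerate}

{\bf Organization.}
Section~\ref{sec:problem} sets up the model and the problem. Section~\ref{sec:main} states the bounds, and Section~\ref{sec:cases} works out two examples. Section~\ref{sec:conclusion} concludes. The proofs of the two bounds are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. For a subspace $\mathcal W$, the seminorm $|x|_{\mathcal W}$ is the distance from $x$ to $\mathcal W$. The $i$th column of a matrix $B$ is $B_i$. A matrix is Schur if its spectrum lies in the open unit disc. Intervals of time instants and of indices consist of integers.

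The letter $c$ stands for a positive constant that may change from line to line. Constants may depend on the data $A,B,C,R,U,K,\omega,\mu,\alpha,\eta$ introduced below and on the law of $\varsigma$. They never depend on $\epsilon,\delta,\sigma,b,H$, or the architecture.

\subsection{Linear Stochastic Systems}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+\sigma R\varsigma(k),\qquad y(k)=Cx(k),\qquad x(0)=0,
\end{equation}
where $x(k)\in\R^n$, $C\ne0$, $\sigma\in[0,1]$, and $u(k)$ belongs to a bounded Borel set $U\subset\R^m$. Its transition kernel is $T(\cdot\,|\,x,u)$. The vectors $\varsigma(k)$ are i.i.d.\ with a density bounded by $c\exp(-\|\varsigma\|^2/c)$. This includes standard Gaussian noise and all bounded noise with a bounded density.

\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable, $(A,[R\ B])$ is controllable, and $(A,C)$ is detectable. The system $(A,B,C)$ has no invariant zero on the unit circle.
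\end{assumption}

\begin{example}
\emph{(Running Example)}
Consider the two cars of~\cite{Safevisor}. Let $y$ be their distance minus $1.5$, and let $v$ be their relative velocity. Then
\[
y^+=y-0.15v-0.03u+0.06\,\sigma\varsigma,\qquad v^+=0.6v+u-\sigma\varsigma,\qquad U=[-8,8],
\]
where $\sigma=0.1$ gives the noise level of~\cite{Safevisor}. We take $\varsigma$ to be a standard Gaussian variable conditioned on $|\varsigma|\le10$.
\end{example}

\subsection{Abstractions and Architectures}
The next definition is~\cite[Definition~3.2]{Safevisor}, relaxed to allow the sink state that is used in implementations.

\begin{definition}\label{def:abs}
\emph{($(\epsilon,\delta)$-Abstraction)}
An $(\epsilon,\delta)$-abstraction consists of finite sets $\hat X$ and $\hat U$, an initial state $\hat x_0$, a kernel $\hat T(\cdot\,|\,\hat x,\hat u)$, an output map $\hat h$, and a measurable relation $\Rel\subseteq\R^n\times(\hat X\setminus\{\bot\})$. Here $\bot$ is an optional absorbing state. We require $(0,\hat x_0)\in\Rel$ and, for all $(x,\hat x)\in\Rel$ and $\hat u\in\hat U$:
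\begin{enumerate}[(i)]
\item $\|Cx-\hat h(\hat x)\|\le\epsilon$;
\item there are an input $\nu(x,\hat x,\hat u)\in U$ and a coupling of $x^+\sim T(\cdot\,|\,x,\nu(x,\hat x,\hat u))$ with $\hat x^+\sim\hat T(\cdot\,|\,\hat x,\hat u)$, both measurable in $x$, such that
\[
\PP\{(x^+,\hat x^+)\in\Rel\ \text{or}\ \hat x^+=\bot\}\ge1-\delta .
\]
\end{enumerate}
The size of the abstraction is $|\hat X|$.
\end{definition}

\begin{definition}\label{def:arch}
\emph{(Architecture)}
An architecture is an $(\epsilon,\delta)$-abstraction, started at $\hat x_0$, together with a causal and possibly randomized supervisor. At time $k$, the unverified controller proposes $u_{uc}(k)\in\R^m$. Knowing the proposal and the entire history, the supervisor selects $u(k)\in U$, $\hat u(k)\in\hat U$, and a coupling of the fresh noise $\varsigma(k)$ with $\hat x(k+1)\sim\hat T(\cdot\,|\,\hat x(k),\hat u(k))$. We put $a(k)=1$ if $u(k)=u_{uc}(k)$, and $a(k)=0$ otherwise.
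\end{definition}

Both supervisors of~\cite{Safevisor} have this form. Definition~\ref{def:arch} places no restriction on the acceptance test, the fallback input, or the memory of the supervisor.

\subsection{Problem Formulation}
A high acceptance rate can only be demanded for controllers that deserve it. Fix a matrix $K$ such that $A+BK$ is Schur, and fix $\omega>0$. A controller is \emph{benign} if
\[
\|u_{uc}(k)-Kx(k)\|\le\omega
\]
at all times. It may be randomized and history dependent. The \emph{exploring controller} is the benign controller $u_{uc}(k)=Kx(k)+w(k)$, where $w(k)$ is uniform on the ball of radius $\omega$ and independent of the past. A \emph{nominal trajectory} is a solution of
\[
x^\circ(k+1)=(A+BK)x^\circ(k)+Bw(k)+R\xi(k),\qquad x^\circ(0)=0,
\]
with arbitrary $\|w(k)\|\le\omega$ and $\|\xi(k)\|\le1$.

The specification is a measurable set of output sequences over $[0,H]$, given for instance by a deterministic finite automaton. The following assumption is needed only for the construction.

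\begin{assumption}\label{as:margin}
There is a fixed $\mu>0$ such that, for every nominal trajectory,
\begin{enumerate}[(i)]
\item $U$ contains the ball of radius $\omega+\mu$ around $Kx^\circ(k)$ for all $k\ge0$;
\item every sequence with $\|y(k)-Cx^\circ(k)\|\le\mu$ for all $k\in[0,H]$ satisfies the specification.
\end{enumerate}
\end{assumption}

The abstraction certifies nothing after the relation has been lost. For $\alpha\in[0,1]$, we therefore consider the event
\[
S_\alpha=\Big\{(x(k),\hat x(k))\in\Rel\ \text{for all } k\in[0,H],\ \text{and}\ \sum_{k=0}^{H-1}a(k)\ge\alpha H\Big\}.
\]

\begin{problem}\label{prob}
Given $\eta\in(0,1)$, $\epsilon$, $\delta$, and $H$, find the least size $N_\alpha$ of an $(\epsilon,\delta)$-abstraction in an architecture such that
\begin{enumerate}[(i)]
\item for every controller, the specification holds with probability at least $1-\eta$;
\item for every benign controller, $\PP(S_\alpha)\ge1-\eta$.
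\end{enumerate}
\end{problem}

The value functions of~\cite{Safevisor} charge a risk $\delta$ for each step, so the natural range is $\delta\le\eta/H$. We treat the precision $\epsilon$ as prescribed.

\section{Size of the Abstraction}\label{sec:main}

\subsection{Structural Indices}
Let $\V$ be the subspace of initial states from which some input sequence in $\R^m$ makes the noise-free system converge to zero while its output stays identically zero. An interface can hide an error in $\V$ from the output forever. Put $d=n-\dim\V\ge1$. For a minimal single-input single-output plant, $d$ is the relative degree plus the number of zeros outside the unit circle.

\begin{definition}\label{def:indices}
\emph{(Indices)}
Scan the columns of
\[
R,\ B,\ AR,\ AB,\ A^2R,\ A^2B,\ \ldots
\]
from left to right. Keep a column if it is not in the sum of $\V$ and the span of its predecessors. Let $\lambda_i$ be the number of kept columns of the form $A^jB_i$, and let $\ell$ be the number of other kept columns. Let $\kappa_i$ be the number of columns $A^jB_i$ that are kept when the same scan is applied to $B,AB,A^2B,\ldots$
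\end{definition}

The $\kappa_i$ are the controllability indices of the plant modulo $\V$. Assumption~\ref{as:plant} gives $\ell+\sum_i\lambda_i=d$, and $\sum_i\kappa_i\le d$. With $\bar\sigma=\max\{\sigma,\epsilon\}$, define
\begin{equation}\label{eq:Phi}
r_0(\alpha)=\sum_{i=1}^m\lceil\alpha\kappa_i\rceil,\qquad
r_1(\alpha)=\ell+\sum_{i=1}^m\lceil\alpha\lambda_i\rceil,\qquad
\Phi_\alpha=\Big(\frac1{\bar\sigma}\Big)^{r_0(\alpha)}\Big(\frac{\bar\sigma}{\epsilon}\Big)^{r_1(\alpha)}.
\end{equation}

The two factors correspond to two ranges of scales. Above the noise level, the plant modulo $\V$ acts as a bank of shift registers of lengths $\kappa_i$. A cell is expensive to record if it was filled by an accepted input, and cheap if the supervisor chose its content. At rate $\alpha$, the $i$th register must at times hold $\lceil\alpha\kappa_i\rceil$ expensive cells. Below the noise level, $\ell$ coordinates are expensive whatever the supervisor does, and the registers not reached by the noise have lengths $\lambda_i$.

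\addtocounter{example}{-1}
\begin{example}[continued]
In the coordinates $p=y+0.06v$ and $q=y+0.03v$,
\begin{equation}\label{eq:cars}
p^+=5.8q-4.8p+0.03u,\qquad q^+=6.4q-5.4p+0.03\,\sigma\varsigma,\qquad y=2q-p .
\end{equation}
The system is minimal, and its only zero is $-4.4$. Hence $\V=\{0\}$, $d=\kappa_1=2$, and $\ell=\lambda_1=1$.
\end{example}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:plant} hold, and let $\alpha\in[0,1]$. There are constants $c,\epsilon_0>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$, $H\ge\epsilon^{-2}$, $\delta\le\epsilon^2$, and that $b\ge1$ satisfies $\PP\{\|\varsigma\|>b\}\le\epsilon^2$. Then every architecture with an abstraction of size $N$, run with the exploring controller, satisfies
\[
\PP(S_\alpha)\le c\Big(\frac{b^dN}{\Phi_\alpha}+\sqrt\epsilon\,\log\frac1\epsilon\Big).
\]
\end{theorem}

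Thus the probability of $S_\alpha$ tends to zero along any family of abstractions with $N=o(b^{-d}\Phi_\alpha)$ as $\epsilon\to0$. The proof, given in Appendix~\ref{app:lower}, has three parts:
\begin{itemize}
\item The plant states related to one abstract state agree to within $c\epsilon$ modulo $\V$, unless that state is close to the sink. No interface or coupling avoids this.
\item A run with rate $\alpha$ has many times at which all registers are heavily loaded simultaneously.
\item The probability of being at such a time, and within $c\epsilon$ of a given point modulo $\V$, is at most $cb^d/\Phi_\alpha$, apart from rare large values of the noise.
\end{itemize}

\subsection{Design of a Matching Abstraction}
Given a coupling of $\varsigma(k)$ with the abstract transitions, the \emph{Step~1 supervisor} acts as follows while the relation holds (cf.~\cite[Proposition~3.12]{Safevisor}). It accepts a proposal in $U$ if some $\hat u\in\hat U$ makes the next states related with probability at least $1-\delta$, and it feeds such a $\hat u$ to the abstraction. Otherwise, it takes any $\hat u$, for example that of a safety advisor, and applies $\nu(x,\hat x,\hat u)$.

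\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:plant} and~\ref{as:margin} hold, and let $\alpha\in[0,1]$. Suppose that $0<\epsilon\le1$, $0\le\delta<1$, and that $b\ge1$ satisfies $\PP\{\|\varsigma\|>b\}\le\delta$ and $\sigma b\le1$. Then there is an $(\epsilon,\delta)$-abstraction without a sink, of size at most $cb^d\Phi_\alpha$, whose Step~1 supervisor has the following properties:
\begin{enumerate}[(i)]
\item for every controller, the specification holds with probability at least $(1-\delta)^H$;
\item for every benign controller, $\PP(S_\alpha)\ge(1-\delta)^H$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The abstraction carries a periodic schedule of density at least $\alpha$. At scheduled times, it can follow any benign proposal. At the other times, its interface perturbs the input so that the values entering the registers lie on coarse lattices. Its states therefore lie near a union of affine subspaces that changes with the phase of the schedule.

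\begin{remark}
The abstraction also satisfies the conditional coupling requirement in~\cite[Assumption~3.7]{Safevisor}. Safety is proved directly, so neither theorem relies on the risk estimate in Step~2 of~\cite{Safevisor}.
\end{remark}

\subsection{The Trade-off}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:margin} hold, and fix $\alpha\in[0,1]$ and $\eta\in(0,1)$. There are constants $c,\epsilon_0>0$ such that
\[
c^{-1}b^{-d}\,\Phi_\alpha\le N_\alpha\le c\,b^{d}\,\Phi_\alpha
\]
whenever $0<\epsilon\le\epsilon_0$, $H\ge\epsilon^{-2}$, $0\le\delta\le\eta/H$, $b\ge1$, $\PP\{\|\varsigma\|>b\}\le\delta$, and $\sigma b\le1$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $(1-\delta)^H\ge1-\eta$. Theorem~\ref{thm:lower} applies because $\delta\le\epsilon^2$. For small $\epsilon_0$, its second term is at most $(1-\eta)/2$, which gives the lower bound.
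\end{proof}

For bounded noise, $b$ can be fixed, and $N_\alpha=\Theta(\Phi_\alpha)$. For Gaussian noise and $\delta>0$, one can take $b$ of order $\sqrt{\log(1/\delta)}$.

A grid with mesh proportional to $\epsilon$ on a bounded region of a model of order $r$ has $O(\epsilon^{-r})$ states. The next statement, read off from~\eqref{eq:Phi}, gives the best that any abstraction of that size can achieve.

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:main}, let $\|\varsigma\|\le b$ for a fixed $b$, and let $\epsilon\to0$.
\begin{enumerate}[(i)]
\item If $\sigma\in(0,1/b]$ is fixed, then $N_\alpha=\Theta(\epsilon^{-r_1(\alpha)})$. In particular, $N_0=\Theta(\epsilon^{-\ell})$ and $N_1=\Theta(\epsilon^{-d})$.
\item If $\sigma\le\epsilon$, then $N_\alpha=\Theta(\epsilon^{-r_0(\alpha)})$.
\end{enumerate}
Suppose also that $m=1$ and that $r$ is an integer. The largest rate attainable with $O(\epsilon^{-r})$ states is $(r-\ell)/(d-\ell)$ in case (i), for $\ell\le r\le d$ and $\ell<d$. It is $r/\kappa_1$ in case (ii), for $0\le r\le\kappa_1$ and $\kappa_1\ge1$.
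\end{corollary}

\section{Case Studies}\label{sec:cases}

\subsection{Running Example}
We require the distance to stay in $[0,3]$, that is, $|y|\le1.5$. Let $\omega=1$, and let $K$ be the deadbeat feedback, which turns the first equation of~\eqref{eq:cars} into $p^+=(6.4^2/5.4)q-6.4p$. Summing the impulse responses from $w$ and from $\xi$, each of length two, gives
\[
|Kx^\circ(k)|\le2.2+2.5,\qquad |Cx^\circ(k)|\le0.17+0.22 .
\]
Hence Assumption~\ref{as:margin} holds with $\mu=1$. Table~\ref{tab} lists the conclusions of Theorem~\ref{thm:main} with $b=10$.

\begin{table}[h]
\caption{Order of $N_\alpha$ for the running example.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\alpha=0$ & $0<\alpha\le1/2$ & $1/2<\alpha\le1$\\
\hline
$\sigma\le\epsilon$ & $1$ & $1/\epsilon$ & $1/\epsilon^2$\\
\hline
$\epsilon\le\sigma\le0.1$ & $\sigma/\epsilon$ & $\sigma/\epsilon^2$ & $1/\epsilon^2$\\
\hline
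\end{tabular}
\end{table}

At $\sigma=0.1$, an abstraction with $O(1/\epsilon)$ states suffices for the advisor, but supports no positive acceptance rate as $\epsilon\to0$. Even for the advisor, the obvious first-order reduction fails: the only line containing $\im R$ is $p=0$, and the dynamics on it have the eigenvalue $6.4$. Our abstraction uses a bounded number of lines parallel to this one and stabilizes $q$ by switching among them.

The rate of $27.27\%$ in~\cite{Safevisor} was measured with $\epsilon\approx0.8$ and a short horizon. That experiment lies outside the range of Theorem~\ref{thm:main}.

\subsection{Delay Line}
The constants above depend on the plant. This example shows directly that the obstruction also appears at fixed precision as the order grows. Let
\[
x_i^+=x_{i+1}\quad(i<n),\qquad x_n^+=u\in[-2,2],\qquad y=x_1,
\]
with no noise, $K=0$, and $\omega=1$. Consider abstractions with $\delta=0$ and no sink. For $\alpha=0$, a single abstract state, related only to $x=0$, maintains the relation.

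Now let $\epsilon<\beta<\alpha$ and $H\ge n$, and run the exploring controller. Two plant states related to the same abstract state can be driven along a common abstract path. Their first $n$ outputs are their coordinates, so they differ by at most $2\epsilon$ in each coordinate. Each abstract state thus prescribes an interval of length $2\epsilon$ for each of the last $n$ inputs.

The proposals fall into these intervals independently, each with probability at most $\epsilon$. Fix $k\ge n$. By Chernoff's bound, the probability that $x(k)$ is related to some abstract state and that at least $\beta n$ of the last $n$ proposals were accepted is at most $Ne^{-nD(\beta\|\epsilon)}$. Here $D$ is the binary relative entropy.

On $S_\alpha$, the numbers of acceptances in the windows $[k-n,k-1]$, $k\in[n,H]$, sum to at least $n(\alpha H-2n)$. At least $(\alpha-\beta)H-2n$ of these windows therefore contain $\beta n$ or more acceptances. Taking expectations, we see that $\PP(S_\alpha)\ge1-\eta$ requires
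\[
N\ge(1-\eta)\Big(\alpha-\beta-\frac{2n}{H}\Big)e^{nD(\beta\|\epsilon)} .
\]
Over long horizons, every rate $\alpha>\epsilon$ needs a number of states exponential in $n$.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:plant} and~\ref{as:margin}, for fine precision and long horizons, we determined how many abstract states a Safe-visor architecture needs in order to reach a given acceptance rate. Directions in $\V$ can be removed from the size exponent at no cost. Any further reduction is paid for in rejections according to~\eqref{eq:Phi}, and no change of relation, interface, coupling, or acceptance test improves the exponents. The bounds do not apply to supervisors that dispense with the relation. Nonlinear plants remain open, as do plants with zeros on the unit circle, such as the sampled double integrator.

\begin{thebibliography}{99}
\bibitem{Safevisor} B.~Zhong, A.~Lavaei, H.~Cao, M.~Zamani, M.~Caccamo, Safe-visor architecture for sandboxing (AI-based) unverified controllers in stochastic cyber-physical systems, arXiv:2102.05490 (2021).
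\bibitem{Sandboxing} B.~Zhong, M.~Zamani, M.~Caccamo, Sandboxing controllers for stochastic cyber-physical systems, in: FORMATS, Springer, 2019, pp.~247--264.
\bibitem{Games} B.~Zhong, H.~Cao, M.~Zamani, M.~Caccamo, Sandboxing (AI-based) unverified controllers in stochastic games: An abstraction-based approach with Safe-visor architecture, arXiv:2203.14924 (2022).
\bibitem{Heck} L.~Heck, F.~Mac\'ak, R.~Andriushchenko, M.~\v{C}e\v{s}ka, S.~Junges, Shields to guarantee probabilistic safety in MDPs, arXiv:2605.10888 (2026).
\bibitem{HSA} S.~Haesaert, S.~Soudjani, A.~Abate, Verification of general Markov decision processes by approximate similarity relations and policy refinement, SIAM Journal on Control and Optimization 55 (2017) 2333--2367.
\bibitem{HS} S.~Haesaert, S.~Soudjani, Robust dynamic programming for temporal logic control of stochastic systems, IEEE Transactions on Automatic Control 66 (2021).
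\bibitem{Huijgevoort} B.~C. van Huijgevoort, S.~Haesaert, Similarity quantification for linear stochastic systems as a set-theoretic control problem, arXiv:2007.09052 (2020).
\bibitem{ZTA} M.~Zamani, I.~Tkachev, A.~Abate, Towards scalable synthesis of stochastic control systems, arXiv:1602.01358 (2016).
\bibitem{Schaft} A.~J. van der Schaft, Equivalence of dynamical systems by bisimulation, IEEE Transactions on Automatic Control 49 (2004).
\bibitem{Pola} G.~Pola, C.~Manes, A.~J. van der Schaft, M.~D. Di Benedetto, Equivalence notions for discrete-time stochastic linear control systems, arXiv:1611.08352 (2016).
\bibitem{DG} G.~Delimpaltadakis, G.~Gleizer, An information theory of finite abstractions and their fundamental scalability limits, arXiv:2512.03977 (2025).
\bibitem{Luenberger} D.~G. Luenberger, Canonical forms for linear multivariable systems, IEEE Transactions on Automatic Control 12 (1967).
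\bibitem{WM} W.~M. Wonham, A.~S. Morse, Feedback invariants of linear multivariable systems, Automatica 8 (1972).
\bibitem{GP} A.~Girard, G.~J. Pappas, Hierarchical control system design using approximate simulation, Automatica 45 (2009) 566--571.
\bibitem{Delchamps} D.~F. Delchamps, Stabilizing a linear system with quantized state feedback, IEEE Transactions on Automatic Control 35 (1990).
\bibitem{Hajek} B.~Hajek, Extremal splittings of point processes, Mathematics of Operations Research 10 (1985).
\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, M.~Hautus, Control Theory for Linear Systems, Springer, 2001.
\end{thebibliography}

\appendix
\section{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}}

\subsection{Auxiliary Lemmas}
We use the following standard facts~\cite[Chapters~4 and~7]{TSH}. Let $\V^*$ be the largest subspace of $\ker C$ with $A\V^*\subseteq\V^*+\im B$. It consists of the states from which some input makes the first $n$ outputs of the noise-free system zero. The largest controllability subspace $\mathcal C^*$ in $\V^*$ contains $\V^*\cap\im B$. There is a matrix $F_0$ such that $A+BF_0$ leaves $\V^*$ and $\mathcal C^*$ invariant and is Schur on $\mathcal C^*$. The eigenvalues that it induces on $\V^*/\mathcal C^*$ are the invariant zeros.

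Let $\V_s\supseteq\mathcal C^*$ be the stable spectral subspace of $A+BF_0$ on $\V^*$. By Assumption~\ref{as:plant}, the map $Z$ induced on $\V^*/\V_s$ has a Schur inverse. Clearly $\V_s\subseteq\V$. Conversely, a trajectory with zero output stays in $\V^*$. Its class modulo $\V_s$ evolves by $Z$, because $\V^*\cap\im B\subseteq\V_s$, and so it tends to zero only if it starts at zero. Hence $\V=\V_s$.

The pair induced by $(A+BF_0,B)$ on $\R^n/\V$ is stabilizable. Adding a stabilizing feedback for this pair to $F_0$, we obtain a matrix $F$ such that
\[
A_F:=A+BF\ \text{is Schur},\qquad A_F\V\subseteq\V .
\]

\begin{lemma}\label{lem:inverse}
There are constants $c>0$ and $\vartheta\in(0,1)$ with the following property. Let $J\ge1$. Suppose that $e_{j+1}=Ae_j+Bv_j+w_j$ with $\|v_j\|\le M$ and $\|w_j\|\le t$ for $0\le j<J+n$, and that $\|Ce_j\|\le t$ for $0\le j\le J+n$. Then $|e_0|_\V\le c(t+\vartheta^JM)$.
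\end{lemma}

\begin{proof}
For $j\le J$, start the undisturbed system at $e_j$ with the inputs $v_j,v_{j+1},\ldots$ Its first $n$ outputs have norm at most $ct$. These outputs are linear in the initial state and the inputs, and they vanish only if the initial state is in $\V^*$. The class of $e_j$ modulo $\V^*$ is therefore a linear function of them, and $|e_j|_{\V^*}\le ct$.

Let $f_j$ be the point of $\V^*$ nearest to $e_j$. For $j<J$, the vector $f_{j+1}-(A+BF_0)f_j$ lies in $\V^*$ and within $ct$ of $\im B$. It thus lies within $ct$ of $\V^*\cap\im B\subseteq\V$. So the classes of $f_j$ in $\V^*/\V$ evolve by $Z$, with errors at most $ct$. Solving backwards gives
\[
|f_0|_\V\le c\big(t+\vartheta^J|f_J|_\V\big).
\]
Finally, $\|CA^ie_J\|\le c(t+M)$ for $i<n$. Hence $e_J$ is within $c(t+M)$ of the unobservable subspace, which lies in $\V$ by detectability.
\end{proof}

\begin{lemma}\label{lem:registers}
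In the first scan of Definition~\ref{def:indices}, $A^{j-1}B_i$ is kept if and only if $j\le\lambda_i$, and all kept columns involve powers of $A$ smaller than $d$. There are linear functionals $\varphi_{i,j}$, $1\le j\le\lambda_i$, that vanish on $\V$ and satisfy:
\begin{enumerate}[(a)]
\item $\varphi_{i,j+1}A=\varphi_{i,j}$ and $\varphi_{i,j+1}B=0$ for $1\le j<\lambda_i$;
\item the map $u\mapsto(\varphi_{i,1}Bu)_{i:\lambda_i\ge1}$ is onto;
\item their restrictions to $\im[B\ AB\ \cdots]$ are linearly independent;
\item $\varphi_{i,j}R=0$.
\end{enumerate}
Except for (d), the same holds for the second scan, with indices $\kappa_i$ and functionals $\psi_{i,j}$.
\end{lemma}

\begin{proof}
Replacing $A$ by $A_F$ changes each column by a combination of its predecessors, so the same positions are kept. The matrix $A_F$ maps $\V$ into $\V$, and it maps the predecessors of a column to predecessors of its image. Hence the image of a dropped column is dropped. Since at most $d$ columns are kept, the first claim follows.

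For $\lambda_i\ge1$, choose a functional $\chi_i$ that equals $1$ on $A_F^{\lambda_i-1}B_i$ and vanishes on $\V$ and on all predecessors of this column. Put $\varphi_{i,j}=\chi_iA_F^{\lambda_i-j}$. These functionals vanish on $\V$, satisfy (d), and satisfy $\varphi_{i,j+1}B=0$. Thus $\varphi_{i,j+1}A=\varphi_{i,j+1}A_F=\varphi_{i,j}$, which proves (a).

Next, $\varphi_{i,1}B_{i'}$ equals $0$ for $i'<i$ and $1$ for $i'=i$, which proves (b). By (a) and (b), suitable inputs drive the noise-free system in $d$ steps from $0$ to a state with arbitrary prescribed values of all $\varphi_{i,j}$. This proves (c). The second scan is the case $R=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\mathcal F_k$ describe the history, including $x(k)$ and $\hat x(k)$, just before the $k$th proposal. Let $\mathcal G_k$ also include the proposal and the decisions of the supervisor. Then $w(k)$ is independent of $\mathcal F_k$, and $\varsigma(k)$ is independent of $\mathcal G_k$. Given $\mathcal G_k$, the state $\hat x(k+1)$ has law $\hat T(\cdot\,|\,\hat x(k),\hat u(k))$.

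Put $L=n+\lceil\log\epsilon/\log\vartheta\rceil$. Take $\epsilon_0$ so small that $2L\epsilon^2\le\epsilon^{3/2}\le1/4$ for all $\epsilon\le\epsilon_0$. Call $\hat x\ne\bot$ \emph{viable} if some Markov policy of the abstraction, started at $\hat x$, reaches $\bot$ within $L$ steps with probability at most $\epsilon^{3/2}$.

\begin{lemma}\label{lem:fibre}
There is a constant $c_1$ such that $|x-x'|_\V\le c_1\epsilon$ whenever $x$ and $x'$ are related to the same viable state.
\end{lemma}

\begin{proof}
Run the abstraction from that state under such a policy, together with two copies $x_j$ and $x'_j$ of the plant, started at $x$ and $x'$. At each step, first draw the next abstract state. A copy that is currently related to the abstraction uses the interface input, and draws its next state from the coupling of Definition~\ref{def:abs}, conditioned on the next abstract state. An unrelated copy uses a fixed input in $U$ and fresh noise.

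Each copy then moves according to $T$. Hence $\xi_j=x_{j+1}-Ax_j-Bu_j$ and its counterpart $\xi'_j$ both have the law of $\sigma R\varsigma$. Let $G$ be the event that both copies are related to the abstraction at all times in $[0,L]$. Then
\[
\PP(G^c)\le\epsilon^{3/2}+2L\delta\le2\epsilon^{3/2}\le1/2 .
\]
Since $\EE[\xi_j-\xi'_j]=0$, H\"older's inequality gives
\[
\big\|\EE[\xi_j-\xi'_j\,|\,G]\big\|\le2\,\EE\big[\|\xi_j-\xi'_j\|\mathbf 1_{G^c}\big]\le c\,\big(\EE\|\varsigma\|^3\big)^{1/3}\,\PP(G^c)^{2/3}\le c\epsilon .
\]
The vectors $e_j=\EE[x_j-x'_j\,|\,G]$ satisfy $\|Ce_j\|\le2\epsilon$. They therefore meet the hypotheses of Lemma~\ref{lem:inverse} with $t=c\epsilon$, $J=L-n$, and $M$ equal to the diameter of $U$. As $e_0=x-x'$ and $\vartheta^J\le\epsilon$, the claim follows.
\end{proof}

Call a time $k\in[d,H]$ \emph{heavy} if $\sum_{i=1}^ja(k-i)\ge\alpha j$ for every $j\in[1,d]$. Call it \emph{quiet} if $\|\varsigma(k-j)\|\le b$ for every $j\in[1,d]$.

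\begin{lemma}\label{lem:heavy}
There is $\gamma>0$, depending only on $\alpha$ and $d$, such that on $S_\alpha$ there are at least $\gamma H-d$ heavy times.
\end{lemma}

\begin{proof}
If $\alpha=0$, all times in $[d,H]$ are heavy. Otherwise, let $\beta\ge0$ be the largest fraction below $\alpha$ with denominator at most $d$. Walk backwards from $k=H$ until $k<d$. From a heavy time, move back one step. From any other time, move back $j\le d$ steps, where $j$ is such that $\sum_{i=1}^ja(k-i)<\alpha j$. This sum is then at most $\beta j$. The total number of acceptances is thus at most $\beta H+d$ plus the number of heavy times. Take $\gamma=\alpha-\beta$.
\end{proof}

\begin{lemma}\label{lem:ball}
For every $k\in[d,H]$ and $\bar x\in\R^n$,
\[
\PP\big\{k\ \text{is heavy and quiet, and}\ |x(k)-\bar x|_\V\le c_1\epsilon\big\}\le c\,b^d/\Phi_\alpha .
\]
\end{lemma}

\begin{proof}
At the cost of a factor $2^d$, we may intersect the event with $\{a(k-j)=a_j,\ j\in[1,d]\}$ for a fixed pattern $(a_j)$ that makes $k$ heavy. For $j\in[1,d]$, put
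\[
\mathcal B_j=\V+\sum_{i=1}^{j-1}A^{i-1}\im B,\qquad
\mathcal M_j=\mathcal B_j+\sum_{i=1}^{j-1}A^{i-1}\im R,\qquad
\mathcal M'_j=\mathcal M_j+A^{j-1}\im R .
\]
By Lemma~\ref{lem:registers}, $A^{j-1}B$ has rank $m_j=\#\{i:\kappa_i\ge j\}$ modulo $\mathcal B_j$, and rank $m'_j=\#\{i:\lambda_i\ge j\}$ modulo $\mathcal M'_j$. Let $\ell_j$ be the rank of $A^{j-1}R$ modulo $\mathcal M_j$, so that $\sum_j\ell_j=\ell$. We use the identity
\begin{equation}\label{eq:expand}
x(k)=A^jx(k-j)+\sum_{i=1}^jA^{i-1}\big(Bu(k-i)+\sigma R\varsigma(k-i)\big).
\end{equation}

\emph{Constraints on the noise.} By~\eqref{eq:expand}, our event implies, for every $j$, the $\mathcal F_{k-j+1}$-measurable event
\[
E_j=\Big\{\big|A^jx(k-j)+A^{j-1}Bu(k-j)+\sigma A^{j-1}R\varsigma(k-j)-\bar x\big|_{\mathcal M_j}\le c_1\epsilon\Big\}.
\]
Suppose that $\sigma>\epsilon$. Given $\mathcal G_{k-j}$, this event confines an $\ell_j$-dimensional orthogonal projection of $\varsigma(k-j)$ to a set of diameter $c\epsilon/\sigma$. The projection has a bounded density, so
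\begin{equation}\label{eq:Ej}
\PP(E_j\,|\,\mathcal G_{k-j})\le c\,(\epsilon/\bar\sigma)^{\ell_j}.
\end{equation}
For $\sigma\le\epsilon$, this inequality is trivial.

\emph{Constraints on the proposals.} Put $\zeta_j=A^jx(k-j)+A^{j-1}Bu_{uc}(k-j)-\bar x$. If $a_j=1$, then~\eqref{eq:expand} and quietness show that our event implies the $\mathcal G_{k-j}$-measurable event
\[
D_j=\big\{|\zeta_j|_{\mathcal M'_j}\le c_1\epsilon,\ \ |\zeta_j|_{\mathcal B_j}\le cb\bar\sigma\big\}.
\]
The kernel of $A^{j-1}B$ modulo $\mathcal B_j$ is contained in its kernel modulo $\mathcal M'_j$. Choose orthonormal coordinates in $\R^m$ adapted to these two kernels. Given $\mathcal F_{k-j}$, the event $D_j$ confines $m'_j$ coordinates of $w(k-j)$ to intervals of length $c\epsilon$. It confines another $m_j-m'_j$ coordinates to intervals of length $cb\bar\sigma$. Hence
\begin{equation}\label{eq:Dj}
\PP(D_j\,|\,\mathcal F_{k-j})\le c\,b^{m_j}\,\bar\sigma^{m_j}(\epsilon/\bar\sigma)^{m'_j}.
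\end{equation}

Condition successively on $\mathcal G_{k-1},\mathcal F_{k-1},\ldots,\mathcal G_{k-d},\mathcal F_{k-d}$. By~\eqref{eq:Ej}, \eqref{eq:Dj}, and $\sum_jm_j\le d$, the probability of our event is at most
\[
c\,b^d\;\bar\sigma^{\sum_ja_jm_j}\,(\epsilon/\bar\sigma)^{\ell+\sum_ja_jm'_j}.
\]
Since the pattern is heavy,
\[
\sum_ja_jm_j=\sum_i\sum_{j\le\kappa_i}a_j\ge\sum_i\lceil\alpha\kappa_i\rceil=r_0(\alpha).
\]
In the same way, $\ell+\sum_ja_jm'_j\ge r_1(\alpha)$. The claim follows because $\epsilon\le\bar\sigma\le1$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:lower}. For each viable abstract state that is related to some plant state, fix one such plant state $\bar x$. On $S_\alpha$, Lemma~\ref{lem:fibre} shows that every heavy time $k$ is of at least one of the following three kinds.
\begin{enumerate}[(i)]
\item It is quiet, and $|x(k)-\bar x|_\V\le c_1\epsilon$ for one of the fixed points. By Lemma~\ref{lem:ball}, the expected number of such heavy times is at most $cHNb^d/\Phi_\alpha$.
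\item It is not quiet. The expected number of such times is at most $Hd\epsilon^2$.
\item The state $\hat x(k)$ is neither $\bot$ nor viable.
\end{enumerate}

Consider a time $k\le H-L$ of the third kind. Markov policies minimize finite-horizon reachability probabilities among all adapted choices of inputs. So, given $\mathcal F_k$, the sink is first entered during $[k+1,k+L]$ with probability greater than $\epsilon^{3/2}$. In any run, this happens for at most $L$ values of $k$. The expected number of times of the third kind in $[0,H]$ is therefore at most $L\epsilon^{-3/2}+L\le2HL\sqrt\epsilon$.

Lemma~\ref{lem:heavy} now gives
\[
(\gamma H-d)\,\PP(S_\alpha)\le H\big(cNb^d/\Phi_\alpha+d\epsilon^2+2L\sqrt\epsilon\big).
\]
For small $\epsilon_0$, we have $\gamma H-d\ge\gamma H/2$ and $L\le c\log(1/\epsilon)$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

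\emph{Schedule.}
Replace $\alpha$ by the smallest fraction not below $\alpha$ with denominator at most $d$. This leaves $\lceil\alpha j\rceil$ unchanged for $j\le d$, and hence leaves $\Phi_\alpha$ unchanged. The sequence
\[
s(k)=\lceil\alpha(k+1)\rceil-\lceil\alpha k\rceil\in\{0,1\},\qquad k\in\Z,
\]
has a period $P\le d$ and satisfies
\begin{equation}\label{eq:schedule}
\sum_{k=0}^{H-1}s(k)\ge\alpha H,\qquad \sum_{i=1}^js(k-i)\le\lceil\alpha j\rceil .
\end{equation}

\emph{Lattice and error set.}
Let $g\in(0,1]$ be a constant to be fixed below. Until it is fixed, the constants $c$ do not depend on $g$. Put
\[
h=g\epsilon,\qquad \tau=\epsilon\big\lceil\max\{\sigma b,\epsilon\}/\epsilon\big\rceil .
\]
Then $\sigma b\le\tau\le2$, $\bar\sigma\le\tau\le2b\bar\sigma$, and $g\tau\in h\Z$.

Extend the $\varphi_{i,j}$ by $\ell$ functionals to a basis of the functionals that vanish on $\V$. Call these the \emph{fine} coordinates, and complete them by $n-d$ \emph{coarse} coordinates. Let $Q$ round each fine coordinate to the nearest point of $h\Z$, and each coarse coordinate to the nearest point of $g\Z$. For a suitable constant $c_2$, the set
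\[
\mathcal D=\{e:\|e\|\le c_2g,\ |e|_\V\le c_2h\}
\]
contains $x-Q(x)+Bv$ whenever $x\in\R^n$ and $\|v\|\le\sqrt m\,h$. The set $\mathcal E=\{\sum_{j\ge0}A_F^je_j:e_j\in\mathcal D\}$ is compact and contains $0$. Since $A_F$ is Schur and leaves $\V$ invariant,
\begin{equation}\label{eq:E}
A_F\mathcal E+\mathcal D\subseteq\mathcal E,\qquad \|e\|\le cg\ \text{ and }\ |e|_\V\le ch\quad\text{for all } e\in\mathcal E .
\end{equation}

\emph{Abstraction.}
Let $\hat U$ consist of the points of $h\Z^m$ of norm at most
\[
\omega+\max_{e\in\mathcal E}\|(K-F)e\|+\sqrt m\,h .
\]
This radius is at most $\omega+cg$. An abstract state is a pair $(z,t)$, where $z\in Q(\R^n)$ and $t\in\Z/P\Z$, and its output is $Cz$. Given $\hat u\in\hat U$, put
\[
\bar u=Kz+\hat u+\Delta_0+\Delta_1 .
\]
If $s(t)=1$, both corrections are zero. If $s(t)=0$, Lemma~\ref{lem:registers}(b) lets us choose first $\Delta_0$ and then $\Delta_1$, with $\|\Delta_0\|\le cg$ and $\|\Delta_1\|\le cg\tau$, such that
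\begin{equation}\label{eq:snap}
\psi_{i,1}\big(Az+B(\bar u-\Delta_1)\big)\in g\Z,\qquad \varphi_{i,1}(Az+B\bar u)\in g\tau\Z
\end{equation}
for all $i$ for which these functionals exist. The transition is
\[
z^+=Q(Az+B\bar u+\sigma R\hat\varsigma),\qquad t^+=t+1,
\]
where $\hat\varsigma$ has the law of $\varsigma$ conditioned on $\|\varsigma\|\le b$. Let $\hat X$ be the set of pairs reachable from $\hat x_0=(0,0)$ with inputs in $\hat U$ and $\|\hat\varsigma\|\le b$. The relation and the interface are
\[
\Rel=\{(x,(z,t)):(z,t)\in\hat X,\ x-z\in\mathcal E\},\qquad \nu=\bar u+F(x-z).
\]
For the coupling, let $\hat\varsigma=\varsigma$ if $\|\varsigma\|\le b$, and draw $\hat\varsigma$ afresh otherwise.

\emph{Validity and safety.}
Along every abstract path,
\[
z^+=(A+BK)z+Bw+R\xi+\zeta,\qquad \|w\|\le\omega,\quad\|\xi\|\le\sigma b\le1,\quad\|\zeta\|\le cg .
\]
As $A+BK$ is Schur, the path stays within $cg$ of a nominal trajectory $x^\circ$. In particular, $\|z\|\le c$, and $\hat X$ is finite. For any $x$ related to the state of the path at time $k$, it follows from~\eqref{eq:E} and $\V\subseteq\ker C$ that
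\[
\|Cx-Cz\|\le cg\epsilon,\qquad\|Cx-Cx^\circ(k)\|\le cg,\qquad\|\nu-Kx^\circ(k)\|\le\omega+cg .
\]
The last bound also holds with any benign proposal in place of $\nu$. Now fix $g$ so that $cg\le\min\{1,\mu\}$ in all these bounds. Then Definition~\ref{def:abs}(i) holds. By Assumption~\ref{as:margin}(i), the input $\nu$ and all benign proposals at related states lie in $U$.

Let $e=x-z\in\mathcal E$, and suppose that the plant receives $\nu+v$ with $\|v\|\le\sqrt m\,h$. On the event $\{\|\varsigma\|\le b\}$, which has probability at least $1-\delta$,
\begin{equation}\label{eq:closed}
x^+-z^+\in A_Fe+\mathcal D\subseteq\mathcal E .
\end{equation}
With $v=0$, this proves Definition~\ref{def:abs}(ii). Since $\hat\varsigma$ is independent of the event $\{\|\varsigma\|\le b\}$, the bound $1-\delta$ also holds conditionally on the next abstract state, as~\cite[Assumption~3.7]{Safevisor} requires.

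Whether it accepts or rejects, the Step~1 supervisor keeps the relation with conditional probability at least $1-\delta$ at each step. For every controller, the relation therefore holds throughout $[0,H]$ with probability at least $(1-\delta)^H$. On this event, the output is within $\mu$ of a nominal output. Assumption~\ref{as:margin}(ii) now gives claim (i).

\emph{Acceptance.}
Suppose that $s(k)=1$ and that the relation holds at time $k$. A benign proposal can be written as
\[
Kx+w=Kz+Fe+\big(w+(K-F)e\big),\qquad\|w\|\le\omega .
\]
A point $\hat u$ of $h\Z^m$ nearest to $w+(K-F)e$ belongs to $\hat U$. For this $\hat u$, the proposal equals $\nu+v$ with $\|v\|\le\sqrt m\,h$. By~\eqref{eq:closed}, it passes the test. Together with~\eqref{eq:schedule}, this gives claim (ii).

\emph{Size.}
Let $\mathcal B=\V+\im[B\ AB\ \cdots]$. We claim that every $(z,t)\in\hat X$ satisfies
\begin{enumerate}[(1)]
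\item $\varphi_{i,j}(z)\in g\tau\Z$ whenever $s(t-j)=0$;
\item $\psi_{i,j}(z)$ is within $c\tau$ of $g\Z$ whenever $s(t-j)=0$;
\item $|z|_{\mathcal B}\le c\tau$.
\end{enumerate}
Consider a path that reaches $(z,t)$ at time $k$. By Lemma~\ref{lem:registers}(a), the content of the $j$th cell of a register was placed by~\eqref{eq:snap} at time $k-j$, or, if $k<j$, comes from the initial state $0$. For the $\varphi_{i,j}$, the noise has no effect, and $Q$ fixes values in $g\tau\Z\subseteq h\Z$. This gives (1).

For the $\psi_{i,j}$, which vanish on $\V$, the correction $\Delta_1$, the noise, and the rounding change the value by at most $c\tau$ in each of at most $d$ steps. This gives (2). Finally, $\mathcal B$ is $A_F$-invariant and $|z^+-A_Fz|_{\mathcal B}\le c\tau$, which gives (3).

Since $\dim\mathcal B-\dim\V=\sum_i\kappa_i$, Lemma~\ref{lem:registers}(c) shows that the $\psi_{i,j}$ are coordinates on $\mathcal B/\V$. Hence, for all $x\in\R^n$,
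\begin{equation}\label{eq:coords}
|x|_\V\le c\Big(|x|_{\mathcal B}+\sum_{i,j}|\psi_{i,j}(x)|\Big).
\end{equation}

Fix $t$, and group the states $(z,t)$ according to the integers $\lfloor\psi_{i,j}(z)/\tau\rfloor$. As $\|z\|\le c$, each of these integers takes at most $c/\tau$ values. By (2), it takes at most $c$ values if $s(t-j)=0$. By~\eqref{eq:schedule} and $\tau\le2$, there are at most $c\tau^{-r_0(\alpha)}$ groups.

By (3) and~\eqref{eq:coords}, each group has diameter at most $c\tau$ in $|\cdot|_\V$. Within a group, each fine coordinate therefore takes at most $c\tau/\epsilon$ values. By (1), the coordinate $\varphi_{i,j}$ takes at most $c$ values if $s(t-j)=0$. Each coarse coordinate takes at most $c$ values. By~\eqref{eq:schedule} again, a group has at most $c(\tau/\epsilon)^{r_1(\alpha)}$ members. Summing over the $P\le d$ phases, we obtain
\[
|\hat X|\le c\,\tau^{-r_0(\alpha)}(\tau/\epsilon)^{r_1(\alpha)}\le c\,b^d\,\Phi_\alpha,
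\]
where the last step uses $\bar\sigma\le\tau\le2b\bar\sigma$ and $r_1(\alpha)\le d$. \qed

\end{document}
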